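# Osculating simplexes and Chebyshev curves through uniform random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth curves in $\mathbb R^J$, $J\ge2$, whose coordinates form, with the constant 1, an extended complete Chebyshev system. Put $N=J(J+1)/2$. We show that the $N$-th root of the volume of the osculating simplex is superadditive when the curve is split. It follows that optimal corner cutting reduces the volume most slowly for the monomials. We then ask how many of $n$ independent uniform points of a simplex lie on one Chebyshev curve having that osculating simplex. Almost surely the answer is $(\alpha_J+o(1))n^{1/N}$, and the selected points converge to the polynomial Bézier curve of the simplex. The constant lies between two explicit bounds whose ratio tends to 1, and $\alpha_J\sim J/\sqrt e$ as $J\to\infty$. For uniform points of a convex body, the same constant and the maximal affine length determine the largest number of points on a convex curve.

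**Keywords.** Chebyshev system, osculating simplex, corner cutting, affine length, total positivity, longest chain, limit shape

## 1 Introduction

This article concerns the volume of osculating simplexes and what it says about the curves they enclose. Wahl and Espinasse [16] impose shape constraints on a regression function by enclosing a Chebyshev curve in its osculating simplex. They refine the enclosure by splitting the curve, and propose to split where the total volume decreases most. For the monomials they compute this decrease.

We reverse their point of view: the simplex $S\subset\mathbb R^J$ is fixed and the Chebyshev system is free. Let $X_1,\dots,X_n$ be independent uniform points of $S$. The quantity to be studied is

$$L_n=\max_f\ \#\{i\le n:\ X_i\text{ lies on }f\},\tag{1}$$

where $f$ ranges over the smooth Chebyshev curves with osculating simplex $S$. How large is $L_n$, and which curves achieve it?

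Both answers rest on an inequality for the splitting step. If $V(a,b)$ is the volume of the osculating simplex between the parameters $a$ and $b$, then for every smooth Chebyshev curve and $a<x<b$,

$$V(a,x)^{1/N}+V(x,b)^{1/N}\le V(a,b)^{1/N},\qquad N=\frac{J(J+1)}2.\tag{2}$$

Near equality forces the split point to be near the polynomial Bézier curve. For this reason the best curves in (1) become polynomial in the limit, although every system is allowed.

Subsection 1.1 reviews earlier work and subsection 1.2 sets the framework. Section 2 treats (2) and its consequences for corner cutting. Section 3 treats random points, first in a simplex and then in a convex body. Examples are given in section 4 and open questions in section 5. The proofs are gathered in the Appendix.

### 1.1 State of the art

For $J=2$, inequality (2) is classical. It underlies Blaschke's theorem that the parabola has the largest affine length among convex arcs with a given tangent triangle [4]. Our proof extends the planar argument by arithmetic and geometric means, using the de Casteljau scheme for Chebyshev curves developed by Pottmann [14] and Mazure [12]. For monomials, the volume formula of [16, Proposition 5] is an equality case of (2). We are not aware of an earlier statement of (2) for general systems with $J\ge3$. Schoenberg's inequality for convex curves [15] concerns other quantities, the Euclidean length and the convex hull.

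For $J=2$, problem (1) is the longest convex chain problem of Ambrus and Bárány [2]. They proved that $\mathbb EL_n\sim\alpha_2n^{1/3}$ with $1.57<\alpha_2<3.43$, and conjectured that $\alpha_2=3$. They also obtained concentration and the parabolic limit shape, and treated planar convex bodies. We follow their plan, which combines Hammersley's superadditivity argument [8] with a stable form of the geometric inequality. Our results hold in every dimension $J\ge2$, and in the plane they give $\alpha_2>2.32$.

Other generalizations concern $k$-monotone chains in the plane [1] and convex position above a flat floor in $\mathbb R^J$ [11]. The configurations of subsection 3.3 are the order-type homogeneous sequences, whose Ramsey theory is studied in [3]. Our bounds on $\alpha_J$ adapt the first moment and greedy arguments of Bollobás and Winkler [5] for the coordinatewise order. They take the form of their bounds in dimension $N$, although our points live in dimension $J$ and our chains are not those of a partial order.

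### 1.2 Notations, definitions and basic notions

Unless stated otherwise $J\ge2$ is fixed, and curves are of class $C^\infty$ on $[0,1]$. A simplex $S=(T_0,\dots,T_J)$ is nondegenerate and has ordered vertices. Volume is written $|\cdot|$. We set

$$N=\frac{J(J+1)}2,\qquad \Pi=1!\,2!\cdots J!,\qquad \nu=\frac{\Pi}{(J!)^{J+2}}.$$

**Chebyshev curves.** A curve $f$ in $\mathbb R^J$ is *convex* if every nonzero affine function has at most $J$ zeros on it, counted with multiplicity. It is a *Chebyshev curve* if it satisfies the stronger hypothesis used in [16]:

**Assumption A** *In suitable affine coordinates, the Wronskians of $(1,f_1,\dots,f_j)$ are positive on $[0,1]$ for $1\le j\le J$.*

The *affine length* of $f$ is $\ell(f)=\int_0^1|\det(f',\dots,f^{(J)})|^{1/N}dx$.

**Osculating simplex.** Let $O_j(x)=f(x)+\operatorname{span}(f'(x),\dots,f^{(j)}(x))$. For $a<b$, the osculating simplex $S(a,b)$ has vertices $T_j=O_j(a)\cap O_{J-j}(b)$, and $V(a,b)=|S(a,b)|$. The osculating simplex of $f$ is $S(0,1)$.

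**Theorem 1** (from [14], [12]) *Let $f$ be a Chebyshev curve and $a<x<b$. Its osculating simplexes are well defined and nondegenerate. There are points $P_{ijk}$, indexed by the nonnegative integers with $i+j+k=J$, such that the vertices of $S(a,b)$, $S(a,x)$ and $S(x,b)$ are respectively*
$$(P_{J-r,0,r})_{r=0}^J,\qquad (P_{J-r,r,0})_{r=0}^J,\qquad (P_{0,J-r,r})_{r=0}^J.$$
*For $i+j+k=J-1$ there are numbers $t_{ijk}\in(0,1)$ with*
$$P_{i,j+1,k}=(1-t_{ijk})P_{i+1,j,k}+t_{ijk}P_{i,j,k+1}.\tag{3}$$

The $P_{ijk}$ are values of the blossom of $f$, and there are exactly $N$ ratios $t_{ijk}$. The vertices of $S(a,b)$ are transversal intersections, so they depend continuously on $a<b$.

**Bézier curve.** The curve $\beta_S(\tau)=\sum_j\binom Jj\tau^j(1-\tau)^{J-j}T_j$ is a Chebyshev curve with osculating simplex $S$. It is an affine image of the curve of monomials, and all its ratios equal $(x-a)/(b-a)$.

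**Total positivity.** A matrix is TN if all its minors are nonnegative, and STP if they are all positive. We use the following facts, all in [13] except the last.

- Nonnegative bidiagonal matrices are TN. Products, submatrices and block diagonal sums of TN matrices are TN.
- Multiplication by a TN matrix does not increase the number of sign changes of a vector.
- A matrix is STP if its minors with consecutive rows and consecutive columns are positive (Fekete's criterion).
- The matrix $(q^{(i-j)^2})$ is STP for $0<q<1$.
- A new row can be inserted at any position of an STP matrix so that it remains STP [9].

## 2 Splitting an osculating simplex

### 2.1 One split point

For $a<x<b$, define the relative position and the deficit of the split by

$$\tau=\Big(\frac{V(a,x)}{V(a,b)}\Big)^{1/N},\qquad \Delta=1-\tau-\Big(\frac{V(x,b)}{V(a,b)}\Big)^{1/N}.$$

**Theorem 2** *Under Assumption A,*
$$V(a,x)=V(a,b)\prod t_{ijk},\qquad V(x,b)=V(a,b)\prod(1-t_{ijk}).$$
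*Inequality (2) holds, with equality exactly when the $N$ ratios are equal. Moreover,*
$$\|f(x)-\beta_{S(a,b)}(\tau)\|\le J\sqrt{N\Delta}\ \operatorname{diam}S(a,b).\tag{4}$$

### 2.2 Many split points

Let $V=V(0,1)$. Let $W_m$ be the infimum of $\sum_iV(x_{i-1},x_i)$ over the subdivisions of $[0,1]$ into $m$ intervals.

**Theorem 3** *Under Assumption A, for every $m\ge1$,*
$$\nu\,\ell(f)^N\le m^{N-1}W_m\le V,$$
*and $m^{N-1}W_m\to\nu\,\ell(f)^N$. We have $\nu\,\ell(f)^N=V$ if and only if $f$ is a reparametrization of $\beta_{S(0,1)}$.*

Thus $W_m=m^{1-N}V$ for the monomials, and any Chebyshev curve other than a reparametrized Bézier curve does strictly better for large $m$. Splitting one simplex at a time achieves the same worst case order.

**Proposition 1** *Under Assumption A, start from $S(0,1)$ and repeatedly split a simplex of largest volume, at any point minimizing the sum of the two new volumes. When there are $m$ simplexes, their total volume is at most $(3/m)^{N-1}V$.*

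## 3 Random points

### 3.1 Simplex case: longest chains

We first describe the finite sets that a Chebyshev curve can visit.

**Definition 1** *A sequence $p_1,\dots,p_m$ is a chain in $S$ if the $m\times(J+1)$ matrix of its barycentric coordinates is TN. The chain is strict if this matrix is STP.*

**Proposition 2** *Points taken in order on a Chebyshev curve form a chain in its osculating simplex. Conversely, every strict chain in $S$ lies, in order, on a Chebyshev curve with osculating simplex $S$.*

For a uniform sample of $S$, almost surely no minor vanishes. Hence $L_n$ is the largest number of sample points that can be ordered into a chain in $S$.

**Theorem 4** *Let $X_1,X_2,\dots$ be independent and uniform in a simplex $S\subset\mathbb R^J$. There is a constant $\alpha_J\in(0,\infty)$, depending only on $J$, such that almost surely:*

1. *$n^{-1/N}L_n\to\alpha_J$.*
2. *For any choice of chains $p_1^n,\dots,p_{m_n}^n$ in $S$, made of distinct points among $X_1,\dots,X_n$ and with $n^{-1/N}m_n\to\alpha_J$,*
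$$\max_i\|p_i^n-\beta_S(i/m_n)\|\to0.$$
*Any Chebyshev curves with osculating simplex $S$ through these chains converge to $\beta_S([0,1])$ in Hausdorff distance.*

### 3.2 Bounds on the constant

**Theorem 5** *For every $J\ge2$,*
$$\frac{N}{(N!)^{1/N}\,\Gamma(1+1/N)}\,\Pi^{1/N}\ \le\ \alpha_J\ \le\ e\,\Pi^{1/N}.$$
*As $J\to\infty$, the ratio of these bounds is $1+O(J^{-2}\log J)$. Consequently $\alpha_J\sim J/\sqrt e$, and $\kappa_J:=\alpha_J\nu^{1/N}\to1$.*

### 3.3 Convex body case

We now drop the boundary conditions. For a convex body $K\subset\mathbb R^J$, let $\mathcal L(K)$ be the supremum of $\ell(f)$ over the convex curves contained in $K$.

Let $M_n$ be the largest number of points among $X_1,\dots,X_n$ on one convex curve, which need not stay in $K$. For $n>J$ points in general position, Lemma 6 below gives an equivalent description. The number $M_n$ is the size of the largest subset that can be ordered so that all its $(J+1)$-tuples have the same orientation.

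**Theorem 6** *Let $X_1,X_2,\dots$ be independent and uniform in a convex body $K\subset\mathbb R^J$. Then $0<\mathcal L(K)<\infty$ and, almost surely,*
$$n^{-1/N}M_n\to\kappa_J\,\frac{\mathcal L(K)}{|K|^{1/N}}.$$

## 4 Examples

**A helix.** Take $f(x)=(x,\cos x,\sin x)$ on $[-\theta,\theta]$, with $0<\theta<\pi$. Here $N=6$, $\nu=1/648$ and $\ell(f)=2\theta$. Intersecting each end tangent with the opposite osculating plane gives

$$V=\frac{2(\theta-\sin\theta\cos\theta)^2(\sin\theta-\theta\cos\theta)}{3\sin^3\theta}.$$

For half a turn, $V=\pi^2/6$, and Theorem 3 gives $m^5W_m/V\to\pi^4/108\approx0.90$. For the twisted cubic this ratio equals 1 for every $m$.

**Numerical bounds.** Table 1 evaluates Theorem 5.

| $J$ | exponent $1/N$ | lower | upper |
|---|---|---|---|
| 2 | 1/3 | 2.32 | 3.43 |
| 3 | 1/6 | 3.26 | 4.12 |
| 4 | 1/10 | 4.08 | 4.79 |
| 10 | 1/55 | 8.34 | 8.72 |

Table 1: **bounds on $\alpha_J$**, rounded outwards.

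## 5 Perspectives and Conclusions

Inequality (2) makes the monomials extremal among Chebyshev systems in two ways. They are the worst case for volume reduction by corner cutting, and they are the limit of the curves that visit the most uniform points of a simplex.

We have not found the exact value of $\alpha_J$ for any $J\ge2$. In particular, the conjecture $\alpha_2=3$ of [2] is not settled here. For a general convex body we obtain the number of points but no limit shape. A limit shape would require a description of the curves that maximize affine length in $K$.

## Appendix: proofs

**Proof of Theorem 2.**

By (3), $P_{J-r,r,0}$ is a convex combination of the vertices $T_0,\dots,T_r$ of $S(a,b)$. To reach $T_r=P_{J-r,0,r}$, one must take the second term of (3) at every step. So the coefficient of $T_r$ is the product of the ratios whose first index is $J-r$. The barycentric matrix of $S(a,x)$ is therefore triangular, with determinant $\prod t_{ijk}$. The formula for $S(x,b)$ is symmetric.

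The arithmetic means of the $t_{ijk}$ and of the $1-t_{ijk}$ add up to 1. Hence $\Delta$ is the sum of two gaps between an arithmetic and a geometric mean.

Let $u$ and $v$ be the largest and smallest ratios. Replacing both by $\sqrt{uv}$ keeps the geometric mean and lowers the arithmetic mean by $(\sqrt u-\sqrt v)^2/N$. The same applies to $1-v$ and $1-u$. Therefore

$$N\Delta\ge(\sqrt u-\sqrt v)^2+(\sqrt{1-v}-\sqrt{1-u})^2\ge\frac{(u-v)^2}{2(u+v)}+\frac{(u-v)^2}{2(2-u-v)}\ge(u-v)^2.$$

This gives (2) and its equality case.

Now run (3) with all ratios replaced by their geometric mean $\tau\in[v,u]$. The last point becomes $\beta_{S(a,b)}(\tau)$ instead of $P_{0,J,0}=f(x)$. All points lie in $S(a,b)$, so each of the $J$ layers increases the largest discrepancy by at most $(u-v)\operatorname{diam}S(a,b)$. This proves (4). ∎

**Preliminaries to Theorem 3.**

**Lemma 1** *Suppose that $\det(f',\dots,f^{(J)})$ never vanishes. As $h\to0$, uniformly in $x$, the simplex $S(x,x+h)$ has diameter $O(h)$ and*
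$$V(x,x+h)=(\nu+o(1))\,h^N|\det(f',\dots,f^{(J)})(x)|.$$
*Hence $\sum_iV(x_{i-1},x_i)^{1/N}\to\nu^{1/N}\ell(f)$ as the mesh of the subdivision tends to 0. Also $\nu\,\ell(\beta_S)^N=|S|$.*

The curve $(y^k/k!)_{k=1}^J$, $0\le y\le1$, has affine length 1. The $k$-th coordinate of its vertex $T_j$ is $\binom jk/\big(k!\binom Jk\big)$. This matrix is triangular, so its osculating simplex has volume
$$\frac1{J!}\prod_{k=1}^J\frac{(J-k)!}{J!}=\nu.$$
The last assertion follows by an affine map.

Apply to $y\mapsto f(x+hy)-f(x)$ the linear map sending $h^kf^{(k)}(x)$ to the $k$-th basis vector. By Taylor's formula, the image converges to $(y^k/k!)_k$ in $C^J$, uniformly in $x$. The vertices converge too, by transversality. Undoing the linear map gives the estimates. ∎

**Proof of Theorem 3.**

By (2) and Lemma 1, every subarc satisfies
$$\nu^{1/N}\ell(f|_{[a,b]})\le V(a,b)^{1/N}.\tag{5}$$
Convexity of $y\mapsto y^N$ then gives $W_m\ge\nu\,\ell(f)^Nm^{1-N}$. By Lemma 1, subdivisions into arcs of equal affine length attain this bound asymptotically.

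For the upper bound, cut off successive arcs of volume $V/m^N$ until the remaining arc has volume at most $V/m^N$. This is possible by continuity. By (2), it takes at most $m-1$ cuts. Further cuts only lower the total volume, so $W_m\le m^{1-N}V$.

Suppose $\nu\,\ell(f)^N=V$. Applying (5) on $[0,x]$ and $[x,1]$ gives $\Delta=0$ for every $x$. By (4), $f(x)=\beta_{S(0,1)}(\tau(x))$. Both curves are regular and injective, so $\tau$ is a smooth change of parameter. The converse is contained in Lemma 1. ∎

**Proof of Proposition 1.**

Call $|S|^{1/N}$ the size of $S$. By Theorem 3 with $m=2$, each child has size at most $\theta=2^{(1-N)/N}<2/3$ times that of its parent.

Let $s$ be the largest size when there are $m$ simplexes. The $m-1$ simplexes already split and the largest current one all have size at least $s$. Among them, those with size in $[s\theta^{-k},s\theta^{-k-1})$ belong to nonoverlapping arcs, since none descends from another. By (2), there are at most $\theta^kV^{1/N}/s$ of these.

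Summing over $k\ge0$ gives $m\le3V^{1/N}/s$. By (2) again, the total volume is at most $s^{N-1}V^{1/N}\le(3/m)^{N-1}V$. ∎

**Preliminaries to Proposition 2.**

**Lemma 2** *Subdivide a Chebyshev curve into arcs with osculating simplexes $S_1,\dots,S_r$. Chains in $S_1,\dots,S_r$, written one after the other, form a chain in $S(0,1)$. Two different $S_i$ share at most one point.*

By induction it suffices to treat $r=2$. Each layer of (3) passes from one polygon to the next by a nonnegative bidiagonal matrix, and so does repeating the common vertex of $S_1$ and $S_2$. Hence the barycentric matrix $M$ of the $2J+2$ vertices of $S_1$ and $S_2$ is TN. If the two chains have matrices $B_1$ and $B_2$, their concatenation has the TN matrix $(B_1\oplus B_2)M$.

If $p$ and $q$ both lie in two different $S_i$, then $(p,q)$ and $(q,p)$ are both chains. All their $2\times2$ minors vanish, so $p=q$. ∎

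The next lemma is a discrete form of the usual differentiation of Bernstein-type bases.

**Lemma 3** *Let $J\ge1$, and let $B=(B_{ij})$, $1\le i\le m$, $0\le j\le J$, be STP with row sums 1. Add a row $(1,0,\dots,0)$ numbered $0$ and a row $(0,\dots,0,1)$ numbered $m+1$. Set*
$$G_{ik}=\sum_{j\ge k}B_{ij},\qquad D_{ik}=G_{i+1,k}-G_{ik}\quad(0\le i\le m,\ 1\le k\le J).$$
*Then $D$ is STP with column sums 1.*

The column sums telescope. Expanding along the added rows shows that the enlarged matrix is TN, and that its minors containing both columns $0$ and $J$ are positive.

Take the minor of $D$ with rows $i,\dots,i+r-1$ and columns $k,\dots,k+r-1$. It equals the determinant with rows $i,\dots,i+r$ and columns $(1,G_{\cdot k},\dots,G_{\cdot,k+r-1})$. Subtracting from each column the next one gives the columns
$$\sum_{j<k}B_{\cdot j},\quad B_{\cdot k},\ \dots,\ B_{\cdot,k+r-2},\quad\sum_{j\ge k+r-1}B_{\cdot j}.$$
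This determinant is a sum of minors of the enlarged matrix, one of which contains columns $0$ and $J$. So it is positive, and Fekete's criterion applies. ∎

**Proof of Proposition 2.**

For the first assertion, subdivide the curve at the given points. Each is then a vertex of a small simplex, and Lemma 2 applies.

We prove the converse by induction on $J$, starting from the trivial case $J=0$. Let $B$ be the matrix of the strict chain $p_1,\dots,p_m$, and form $D$ as in Lemma 3.

Insert $J-1$ rows after each row $D_i$, keeping the matrix STP. Subtract from $D_i$ a small multiple $\varepsilon$ of their sum, and then multiply them by $\varepsilon$. The matrix is still STP. Each original $D_i$ is now the sum of a group of $J$ consecutive independent rows.

By induction these rows, normalized to sum 1, lie in order on a Chebyshev curve of dimension $J-1$. Write it as $c=(c_1,\dots,c_J)$ in the barycentric coordinates of its osculating simplex. Then $c_k$ vanishes to order at least $k-1$ at $0$, and at least $J-k$ at $1$.

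Choose $0=x_0<\dots<x_{m+1}=1$ separating the groups. Each $D_i$ is a positive combination of $J$ independent vectors $c(y)$ with $x_i<y<x_{i+1}$. The coefficients stay positive if we replace each $c(y)$ by its average against a narrow smooth bump, and $D_i$ by $D_i-\eta\int_{x_i}^{x_{i+1}}c$ with $\eta>0$ small. Adding $\eta$ to the resulting combination of bumps gives a smooth $w>0$ with $\int_{x_i}^{x_{i+1}}wc=D_i$ for all $i$. Define
$$f(x)=T_0+\sum_{k=1}^J(T_k-T_{k-1})\int_0^xwc_k.$$
Then $f(x_i)=p_i$ and $f(1)=T_J$.

Let $g_0=1,g_1,\dots,g_{J-1}$ be a basis of the span of the $c_k$ with positive Wronskians. The Wronskian of $(1,\int wg_0,\dots,\int wg_{j-1})$ is $w^j$ times that of $(g_0,\dots,g_{j-1})$. So $f$ satisfies Assumption A. The orders of vanishing give $O_j(0)=\operatorname{aff}(T_0,\dots,T_j)$ and $O_{J-j}(1)=\operatorname{aff}(T_j,\dots,T_J)$. Hence the osculating simplex of $f$ is $S$. ∎

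**Preliminaries to Theorem 4.**

**Lemma 4** *The probability $Q(m,J)$ that $m$ independent uniform points of $S$ form a chain, in the order drawn, is at most $\Pi^m/(m!)^N$.*

Normalized independent exponential variables are uniform on a simplex, and positive scalings of rows or columns preserve the STP property. So $Q(m,J)$ is the probability that an $m\times(J+1)$ matrix of independent standard exponentials is STP. Likewise, $Q(m+1,J-1)$ is the probability that an $(m+1)\times J$ matrix is STP when its columns are independent uniform probability vectors.

Use the coordinates $G_{ik}$, $1\le i\le m$, $1\le k\le J$, of Lemma 3. Independent uniform rows of $B$ give $G$ the density $(J!)^m$ on its support. Independent uniform columns of $D$ give it the density $(m!)^J$. Lemma 3 is an inclusion between two sets of matrices $G$, and comparing their volumes gives
$$\frac{Q(m,J)}{(J!)^m}\le\frac{Q(m+1,J-1)}{(m!)^J}\le\frac{Q(m,J-1)}{(m!)^J}.$$
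Iterate down to $Q(m,0)=1$. ∎

**Proof of Theorem 4, item 1.**

By Lemma 4, $\mathbb P(L_n\ge m)\le n^mQ(m,J)\le(n\Pi e^N/m^N)^m$. Since $L_n\le n$, this gives
$$\limsup n^{-1/N}\mathbb EL_n\le e\,\Pi^{1/N}.\tag{6}$$

Let $L(\mu)$ be the length of the longest chain for a homogeneous Poisson process with $\mu$ expected points in a simplex. Its law does not depend on the simplex. Put $\varphi(s)=\mathbb EL(s^N)$.

Take intensity 1 and $|S|=(s+s')^N$, and split $\beta_S$ at $s/(s+s')$. By Theorem 2 the two new simplexes have volumes $s^N$ and $s'^N$. Lemma 2 gives $\varphi(s+s')\ge\varphi(s)+\varphi(s')$. As $\varphi$ is nondecreasing, $\varphi(s)/s$ converges to its supremum, which we call $\alpha_J$. It is positive.

Let $Z_\pm$ be Poisson with means $(1\pm\varepsilon)n$. Monotonicity in the sample gives
$$\mathbb EL((1+\varepsilon)n)\ge\mathbb P(Z_+\ge n)\,\mathbb EL_n,\qquad \mathbb EL((1-\varepsilon)n)\le\mathbb EL_n+\mathbb E[Z_-;Z_->n].$$
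Hence $n^{-1/N}\mathbb EL_n\to\alpha_J$, which is finite by (6).

Every subsequence of a chain is a chain. So $L_n$ is a configuration function, that is, the largest size of a subsample having a hereditary property. For such functions, [6] gives
$$\mathbb P(|L_n-\mathbb EL_n|\ge y)\le2\exp\Big(-\frac{y^2}{2\mathbb EL_n+y}\Big).$$
The Borel–Cantelli lemma proves item 1. ∎

Conditioning on the number of Poisson points, the same inequality shows that for each $\delta>0$ there is $c>0$ with
$$\mathbb P\big(L(\mu)>(\alpha_J+\delta)\mu^{1/N}\big)\le e^{-c\mu^{1/N}}\quad\text{for large }\mu.\tag{7}$$

The simplexes obtained by splitting an optimal curve depend on the sample, so we need a bound valid for all simplexes at once. Write $L_n(S')$ for the largest number of points among $X_1,\dots,X_n$ that can be ordered into a chain in $S'$.

**Lemma 5** *Let the $X_i$ be independent and uniform in a convex body of volume 1. Fix a ball and $\varepsilon>0$. Almost surely, for all large $n$, every simplex $S'$ in the ball satisfies*
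$$L_n(S')\le(\alpha_J|S'|^{1/N}+\varepsilon)\,n^{1/N}.$$

Put $\eta=n^{-J(J+3)}$. If $J+1$ points span a volume below $\eta$, one of them is within $O(\eta^{1/J})$ of the affine hull of its predecessors. The probability that this happens for some $J+1$ sample points is $O(n^{J+1}\eta^{1/J})=O(n^{-2})$. Outside this event, $|S'|<\eta$ implies $L_n(S')\le J$.

Suppose now that $|S'|\ge\eta$. Fix a small $\delta>0$ and an STP matrix $A$ of order $J+1$ with row sums 1 and $\det A>1-\delta$. Normalizing the rows of $(q^{(i-j)^2})$ for small $q$ provides one.

Let $\mathbf T$ have rows $(1,T_j)$, where the $T_j$ are the vertices of $S'$. The matrix $A^{-1}\mathbf T$ also describes a simplex. Round its vertices to the grid $\eta^2\mathbb Z^J$, obtaining $\tilde S$ with matrix $\tilde{\mathbf T}$. Since $\mathbf T^{-1}=O(1/\eta)$, we have, uniformly in $S'$,
$$\tilde{\mathbf T}\mathbf T^{-1}=A^{-1}+O(\eta),\qquad \mathbf T\tilde{\mathbf T}^{-1}=A+O(\eta).$$
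For large $n$ the last matrix is STP, with determinant at least $1-2\delta$. So every chain in $S'$ is a chain in $\tilde S$, and $|\tilde S|\le|S'|/(1-2\delta)$.

The simplexes $\tilde S$ belong to a deterministic family of size $n^{O(1)}$. Except with exponentially small probability, the sample can be coupled inside a Poisson process of intensity $(1+\delta)n$ on $\mathbb R^J$. For each $\tilde S$, use monotonicity and (7) with $\mu=(1+\delta)n(|\tilde S|+\delta)\ge\delta n$. With probability $1-O(n^{-2})$, all the $S'$ then satisfy
$$L_n(S')\le(\alpha_J+\delta)\Big((1+\delta)\Big(\frac{|S'|}{1-2\delta}+\delta\Big)\Big)^{1/N}n^{1/N}.$$
The volumes $|S'|$ are bounded, so a small enough $\delta$ gives the stated bound. Borel–Cantelli concludes. ∎

**Proof of Theorem 4, item 2.**

Normalize $|S|=1$ and fix a small $\varepsilon>0$. Take $n$ large and a chain of $m\ge(\alpha_J-\varepsilon)n^{1/N}$ sample points. It is almost surely strict. Let $f$ be any Chebyshev curve through it with osculating simplex $S$. Such a curve exists by Proposition 2, and it visits the points in their order.

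Fix $x\in(0,1)$, and let $i$ be the number of chain points with parameter at most $x$. These form a chain in $S(0,x)$, and the others form a chain in $S(x,1)$. Both simplexes lie in $S$, so Lemma 5 gives
$$i\le(\alpha_J\tau+\varepsilon)n^{1/N},\qquad m-i\le(\alpha_J(1-\tau-\Delta)+\varepsilon)n^{1/N}.$$
With the lower bound on $m$, these inequalities yield $\alpha_J\Delta\le3\varepsilon$ and $i/m=\tau+O(\varepsilon)$.

By (4), $\|f(x)-\beta_S(\tau(x))\|=O(\sqrt\varepsilon)$ uniformly in $x$. Taking for $x$ the parameter of the $i$-th point gives the first assertion. The second follows because $\tau(x)$ runs continuously from 0 to 1. ∎

**Proof of Theorem 5.**

The upper bound is (6). For the lower bound we build a chain greedily.

*The simplex left after one point.* Let $p$ be interior to $S$, with barycentric coordinates $b_0,\dots,b_J$. Set
$$G_k=\sum_{j\ge k}b_j,\qquad t_k=\frac{G_k}{G_{k-1}}\ \ (1\le k\le J),\qquad \sigma(p)=\sum_{k=1}^Jt_k.$$
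Let $S_p$ have vertices $T'_k=G_k^{-1}\sum_{j\ge k}b_jT_j$, so that $T_0'=p$. Its barycentric matrix is the upper triangular matrix of ones, scaled positively in rows and columns. This matrix is TN, and its determinant gives
$$|S_p|=|S|\prod_{k=1}^J(1-t_k).$$
A chain in $S_p$ preceded by the vertex $p$ is still a chain in $S_p$, and hence a chain in $S$.

An interior point $q$ of $S_p$ has coordinates $b_jr_j$ in $S$, with $0<r_0<\dots<r_J$. Therefore
$$1-t_k(q)=\frac{b_{k-1}r_{k-1}}{\sum_{j\ge k-1}b_jr_j}<1-t_k(p),\quad\text{and so}\quad\sigma(q)>\sigma(p).\tag{8}$$

*One step.* For uniform $p$, the vector $(G_1,\dots,G_J)$ has density $J!$ on $\{1>G_1>\dots>G_J>0\}$. So the $t_k$ are independent, with densities $(J+1-k)t^{J-k}$ on $[0,1]$. Dirichlet's integral gives
$$\mathbb P(\sigma\le y)=\Pi\,y^N/N!\qquad(0\le y\le1).$$

Take a Poisson process of intensity 1 in a simplex of size $s=|S|^{1/N}$. Select its point $p$ with the smallest $\sigma$, and replace $S$ by $S_p$. If there is no point, set the new size to 0 and $\sigma=J$. By (8), conditionally on $p$, the interior of $S_p$ again carries a Poisson process of intensity 1.

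The selected value satisfies $\mathbb P(\sigma>y)=\exp(-\Pi(sy)^N/N!)$ for $y\le1$. Since $\prod(1-t_k)\ge1-\sigma$, the size decreases by at most $s(\sigma/N+4\sigma^2)$. As $s\to\infty$, the expectation of this bound tends to
$$d=\frac{\Gamma(1+1/N)}N\Big(\frac{N!}\Pi\Big)^{1/N}.$$

*Iteration.* Choose $s_0$ so that the expected decrease is at most $d+\varepsilon$ at every size $\ge s_0$. Start at size $s$, and let $R$ be the number of steps until the size falls below $s_0$. Summing conditional expectations gives $s-s_0\le(d+\varepsilon)\mathbb ER$. The selected points form a chain of length at least $R-1$. Hence $\alpha_J\ge1/d$, which is the stated bound.

*Asymptotics.* By Stirling's formula, the ratio of the two bounds is $1+O(N^{-1}\log N)$. Also
$$\log\Pi=\tfrac12J^2\log J-\tfrac34J^2+O(J\log J),\qquad \log\nu=-\tfrac12J^2\log J+\tfrac14J^2+O(J\log J).$$
So $e\,\Pi^{1/N}\sim J/\sqrt e$ and $\nu^{1/N}\sim\sqrt e/J$. ∎

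**Preliminaries to Theorem 6.**

Call an ordered family of points *weakly oriented* if the determinants $\det\big((1,p_0),\dots,(1,p_J)\big)$ of its increasing $(J+1)$-tuples are all $\ge0$ or all $\le0$. Call it *oriented* if moreover none vanishes.

**Lemma 6**

1. *A finite sequence of at least $J+1$ points lies in order on a convex curve if and only if it is oriented.*
2. *Suppose that the curves $\beta_{S_1},\dots,\beta_{S_r}$, taken in order, form a weakly oriented family in a convex body $K'$. Then $\sum_i|S_i|^{1/N}\le\nu^{1/N}\mathcal L(K')$.*

We use Gaussian smoothing [10, Chapter I]. Let $g:[0,1]\to\mathbb R^J$ be bounded and weakly oriented on the support of a finite measure $\rho$. Suppose its determinants are nonzero on a set of positive product measure. By the composition formula and the extended total positivity of the Gaussian kernel,
$$g_h(x)=\frac{\int e^{-(x-y)^2/h}g(y)\,d\rho(y)}{\int e^{-(x-y)^2/h}\,d\rho(y)}$$
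is a convex curve for every $h>0$.

*Item 1.* On a convex curve the determinants never vanish, so they have one sign. Conversely, take an oriented sequence, and let $\rho$ be counting measure on as many nodes in $[0,1]$. The matrix sending the values of $g$ at the nodes to those of $g_h$ tends to the identity as $h\to0$. For small $h$, its inverse maps the given sequence to an oriented one. Smoothing the latter gives a convex curve through the given points.

*Item 2.* Let $g$ run through the $r$ arcs, and let $\rho$ be Lebesgue measure. The curve $g_h$ lies in $K'$. Inside each piece it converges to $g$ with all derivatives. Fatou's lemma gives $\sum_i\ell(\beta_{S_i})\le\mathcal L(K')$, and Lemma 1 concludes. ∎

**Proof of Theorem 6.**

Normalize $|K|=1$, with $0$ interior to $K$.

*Reduction to Assumption A.* Let $f$ be a convex curve and $\hat f=(1,f)$. The components of $\hat f$ span the solutions of a disconjugate linear differential equation. On a compact interval, such an equation has a basis of solutions $u_0,\dots,u_J$ whose initial Wronskians are all positive [7, Chapter 3]. Dividing by $u_0>0$ preserves this positivity. So $\hat f/u_0$ is a Chebyshev curve in an affine hyperplane of $\mathbb R^{J+1}$ that misses the origin.

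Let $C(a,b)$ be the cone over its osculating simplex between $a$ and $b$. If the first coordinate is positive on $C(a,b)\setminus\{0\}$, the section where it equals 1 is the osculating simplex $S(a,b)$ of $f$. By Lemma 1, this holds for all short enough arcs.

Central projection scales the rows and columns of barycentric matrices by positive numbers, so it preserves chains. Proposition 2 and Lemma 2 therefore give the following for any such sections belonging to one subdivision.

- (a) Points taken in order on an arc form a chain in its simplex.
- (b) Chains in these simplexes, concatenated in order, are weakly oriented. Two of the simplexes share at most one point.

*Lower bound.* Take a convex curve $f$ in the interior of $K$, and a subdivision so fine that its simplexes $S_i$ lie in $K$. The sample points falling in $S_i$ are independent and uniform there. By Theorem 4, $n^{-1/N}L_n(S_i)\to\alpha_J|S_i|^{1/N}$ almost surely.

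By (b) and general position, the longest chains in the $S_i$ concatenate to an oriented sequence. Lemma 6 gives
$$\liminf n^{-1/N}M_n\ge\alpha_J\sum_i|S_i|^{1/N}.$$
By Lemma 1, the right side tends to $\kappa_J\ell(f)$ as the subdivision is refined. Any curve in $K$ can be shrunk slightly into the interior. Hence $\liminf n^{-1/N}M_n\ge\kappa_J\mathcal L(K)>0$.

*Upper bound.* Let $f$ be a convex curve through $M_n$ sample points. For any subdivision, list the vertices of the successive osculating simplexes of $\hat f/u_0$. By Lemma 2 they form a chain. So every linear form changes sign at most $J$ times along the polygon joining them. By Crofton's formula, the radial projection of this polygon on the unit sphere has length at most $\pi J$.

Fix a small $\delta>0$. By continuity, we can cut off successive arcs whose vertex polygons have spherical length $\delta$, until that of the remaining arc is at most $\delta$. This produces at most $r=1+\pi J/\delta$ arcs, whatever the curve. Each corresponding cone has angular diameter at most $2\delta$.

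Keep only the arcs that meet $K$. Their cones contain a vector $(1,p)$ with $p\in K$. For small $\delta$ their sections $S_i$ therefore exist and lie in $K_\delta=(1+C\delta)K$, where $C$ depends only on $K$. By (a) and Lemma 5, almost surely for large $n$,
$$n^{-1/N}M_n\le\alpha_J\sum_i|S_i|^{1/N}+r\varepsilon.$$
The right side is at most $r(\alpha_J|K_\delta|^{1/N}+\varepsilon)$. With the lower bound, this shows that $\mathcal L(K)<\infty$.

Points taken in order on $\beta_{S_i}$ form a chain in $S_i$. So by (b) the curves $\beta_{S_i}$ form a weakly oriented family in $K_\delta$, and Lemma 6 gives
$$\sum_i|S_i|^{1/N}\le\nu^{1/N}\mathcal L(K_\delta)=\nu^{1/N}(1+C\delta)^{J/N}\mathcal L(K).$$
Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain $\limsup n^{-1/N}M_n\le\kappa_J\mathcal L(K)$. ∎
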